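# ON THE NUMBER OF SOLUTIONS TO THE LINEAR COMPLEMENTARITY PROBLEM AT A DEGENERATE VECTOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be an $n\times n$ matrix with nonzero principal minors, and let $N(A,q)$ count the solutions of the linear complementarity problem with data $A$ and $q$. Suppose that $q$ lies in no face of dimension less than $n-k$ of a complementary cone, where $2\le k\le n$, and put $r=\lfloor k/2\rfloor$. It is shown that there are nondegenerate vectors $P^1,P^2$ arbitrarily close to $q$ with
$$2^{1-k}N(A,P^1)\le N(A,q)\le (n/r)^r\,N(A,P^2).$$
For $k=1$ Tamir proved this with both factors equal to 1.

Q-matrices are then constructed which show that $2^{1-k}$ is the best factor independent of $n$, and that $(n/r)^r$ cannot be lowered below $(n/(210r))^r$, even if $P^2$ may be any nondegenerate vector. In particular, the maximal number of solutions need not be attained at a nondegenerate vector. It can exceed the nondegenerate maximum by the factor $2^{\lfloor n/382\rfloor}$, and never by more than $(5/4)^n$.

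---

For a real $n\times n$ matrix $A$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) $(q,A)$ asks for vectors $x,y$ with
$$y=Ax+q,\qquad x\ge0,\quad y\ge0,\quad x'y=0. \tag{1}$$
We assume throughout that $A$ is *nondegenerate*, that is, no principal minor vanishes. The number $N(A,q)$ of solutions is then finite [10].

The *defect* of a solution is the number of indices $i$ with $x_i=y_i=0$. Let $d(A,q)$ be the largest defect of a solution, or 0 if there is none. Geometrically, $d(A,q)\le k$ says that $q$ lies in no face of dimension less than $n-k$ of a complementary cone. The vector $q$ is *nondegenerate* if $d(A,q)=0$. We compare the counts at degenerate and at nondegenerate vectors, and in particular the quantities
$$N^*(A)=\max_q N(A,q),\qquad N^\circ(A)=\max_{q\text{ nondegenerate}}N(A,q).$$

Our main result is that, for fixed $k\ge 2$, the largest ratio $N(A,q)/N^\circ(A)$ over nondegenerate $n\times n$ matrices and vectors with $d(A,q)\le k$ has order exactly $n^{\lfloor k/2\rfloor}$. With no restriction on the defect, the largest ratio is exponential in $n$. In the other direction, some nondegenerate vector near $q$ has at most $2^{k-1}N(A,q)$ solutions, and no smaller constant works for all $n$.

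The question comes from Tamir's study [15] of a problem of Ingleton [6] and Censor [2] on $N^*(A)$. His Lemma 5 states that if $d(A,q)\le1$, then $N(A,q)$ is the mean of the counts at two nearby nondegenerate vectors. Hence these can be labelled so that
$$N(A,P^1)\le N(A,q)\le N(A,P^2). \tag{2}$$
He ends with an example of larger defect in which the left inequality fails. Matrices of high degree [9, 13] give larger failures of the same inequality: Stewart's $k\times k$ matrices [13], taken at $q=0$, violate it by a factor of order at least $2^k/\sqrt k$.

We know of no earlier example that violates the right inequality. Later work on degenerate solutions treats their parity and index [1, 14] or the stability of a single solution [5]; see also the survey [8]. The issue here is how many solutions can survive the same perturbation.

All our examples satisfy *Ingleton's condition*: for some vector the LCP has exactly one solution, and its defect is 0. A nondegenerate matrix with this property is a Q-matrix, meaning that (1) is solvable for every $q$ [6].

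We start with some notation. For $I\subseteq\{1,\dots,n\}$, let $B_I$ have $i$th column $-A_{\cdot i}$ if $i\in I$, and the unit vector $e_i$ otherwise. The entries of $B_I^{-1}q$ are the basic variables of the *basic solution* of $I$, which need not be nonnegative. We denote its $x$-part by $x^I(q)$. A vector $p$ is *generic* if no $B_I^{-1}p$ has a zero entry.

Fix $q$. Call $I$ *feasible* if $B_I^{-1}q\ge0$, and put $Z(I)=\{i:(B_I^{-1}q)_i=0\}$. A solution of defect $d$ is the basic solution of exactly $2^d$ sets. A feasible set $I$ *admits* $p$ if
$$(B_I^{-1}p)_i>0\quad\text{for all } i\in Z(I).$$
If $p$ is generic and small, then $q+p$ is nondegenerate and $N(A,q+p)$ is the number of feasible sets admitting $p$. Note also that $N(A,\cdot)$ is constant near any nondegenerate vector.

The bounds which our examples will match come first. The proof uses random sampling in the manner of Clarkson and Shor [3], together with the halving argument from Seidel's proof of the asymptotic upper bound theorem [12].

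**Theorem 1:** Let $A$ be an $n\times n$ nondegenerate matrix and let $d(A,q)\le k$, where $1\le k\le n$. Put $r=\lfloor k/2\rfloor$. Every neighbourhood of $q$ contains nondegenerate vectors $P^1,P^2$ such that
$$2^{1-k}N(A,P^1)\le N(A,q)\le\min\{(n/r)^r,\,(5/4)^n\}\,N(A,P^2),$$
where $(n/r)^r$ is read as 1 for $r=0$.

**Proof:**

Let $p$ be generic and small. A set with $Z(I)\ne\emptyset$ cannot admit both $p$ and $-p$. So a solution of defect $d$ contributes at most $\max\{2,2^d\}\le2^k$ to $N(A,q+p)+N(A,q-p)$. One of $q\pm p$ therefore serves as $P^1$.

Let $G$ be the largest number of feasible sets admitting a common vector. The vectors admitted by a set form an open cone, so $G=N(A,P^2)$ for nondegenerate vectors $P^2$ arbitrarily close to $q$.

Scale $p$ so that every entry of every $B_I^{-1}p$ has absolute value less than 1. Let $0\le\rho\le1$ and $\theta=\rho/(1+\rho)$. Choose independently a uniform sign $\sigma$ and vectors $g_1,\dots,g_n$, where $g_i$ equals $e_i$, $-A_{\cdot i}$ or $0$ with probabilities $\theta,\theta,1-2\theta$.

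A feasible set $I$ admits $\sigma p+\sum g_i$ whenever the following two conditions hold:

- each $g_i$ is either $0$ or the $i$th column of $B_I$;
- $g_i$ is that column for each $i\in Z(I)$ with $\sigma(B_I^{-1}p)_i<0$.

Suppose that $|Z(I)|=d$ and that $B_I^{-1}p$ has $j$ negative entries on $Z(I)$. These conditions then hold with probability at least $\frac12(1+\rho)^{-n}(\rho^j+\rho^{d-j})$. Moreover,
$$2^{d-1}(\rho^j+\rho^{d-j})\ge(4\rho)^{\lfloor d/2\rfloor}.$$
For even $d$ this is the arithmetic-geometric mean inequality, and for odd $d$ it follows from $\min\{j,d-j\}\le(d-1)/2$. Summing over the $2^d$ sets of each solution gives
$$\sum_{\text{solutions}}(4\rho)^{\lfloor \text{defect}/2\rfloor}\le(1+\rho)^nG. \tag{3}$$

The choice $\rho=1/4$ gives $N(A,q)\le(5/4)^nG$. If $r=0$, take $\rho=0$. If $r\ge1$, take $\rho=r/(2n)\le1/4$, which gives $N(A,q)\le(n/(2r))^r\exp(r/2)\,G\le(n/r)^rG$. ∎

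To show that the right inequality is nearly attained, we must bound the number of solutions at every nondegenerate vector, however far from $q$. The next lemma reduces this to a question about a selected family of solutions. It replicates these solutions so often that all others become negligible. The replication uses Murty's triangular matrix [11], and the last step borders the matrix with an artificial variable, as in Lemke [7].

Call a nonempty set $S$ of solutions of $(q,A)$ *separable* if none of them has $x=0$ and their affine hull contains no other basic solution, feasible or not. Call $I$ *marked* if its basic solution belongs to $S$. Let $M(p)$ be the number of marked sets admitting $p$. Write $M_{\max}$ for its maximum over all $p$, and $M_{\min}$ for its minimum over generic $p$.

**Lemma 2:** Let $A$ be an $n\times n$ nondegenerate matrix, and let $S$ be a separable set of solutions of $(q,A)$, each of defect $k$. For every $t\ge1$ there are a nondegenerate matrix $\hat A$ of order $n+t+2$ satisfying Ingleton's condition, and a vector $\hat q$ with $d(\hat A,\hat q)=k$, such that

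(a) $2^{t+1}|S|\le N(\hat A,\hat q)\le2^{t+1}|S|+2^{n+1}$;

(b) $N^\circ(\hat A)\le2^{t+1}M_{\max}+2^{n+2}$;

(c) $N(\hat A,P)\ge2^{t+1}M_{\min}$ for all nondegenerate $P$ sufficiently close to $\hat q$.

**Proof:**

Identify basic solutions with their $x$-parts. Some affine function vanishes on $S$ and at no other basic solution, so in particular not at $x^\emptyset(q)=0$. Hence there is a vector $c$ such that $\kappa_I=c'x^I(q)$ equals 1 exactly when $I$ is marked.

Replace $A,q,c$ by the direct sum $A\oplus(-1)$ and the vectors $(q,1)$, $(c,0)$. There are now $2^{n+1}$ index sets, and we again call those with $\kappa_I=1$ marked. Each old marked set gives two new ones, with the same $Z(I)$. Thus at most $2M_{\max}$ marked sets admit any given vector, and at least $2M_{\min}$ admit any generic vector. Choose $0<\epsilon<1$ such that
$$\epsilon(|\kappa_I|+4)<|1-\kappa_I|\quad\text{for all unmarked } I. \tag{4}$$

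*Step 1.* Introduce $t$ further complementary pairs $(\xi_l,\eta_l)$. For parameters $p\in\mathbb R^{n+1}$ and $\beta\in\mathbb R^{t+1}$, abbreviate
$$s=c'x,\qquad v_l=s+2\sum_{j<l}\xi_j+\beta_l\quad(1\le l\le t+1),\qquad \tau=s+\epsilon v_{t+1},$$
and consider the LCP
$$y=Ax+\tau q+p,\qquad \eta_l=\xi_l+v_l\quad(1\le l\le t). \tag{5}$$
Its matrix does not depend on $(p,\beta)$, and its constant vector is a surjective linear function of $(p,\beta)$.

This matrix is nondegenerate. Indeed, put $p=0$, $\beta=0$ and set one member of each pair to zero, ignoring signs. Then $v_{l+1}=\eta_l+\xi_l=\pm v_l$, so $\tau=(1\pm\epsilon)s$. Also $x=\tau x^I(q)$ for some $I$, whence $s=\kappa_I(1\pm\epsilon)s$. This forces $s=0$, by (4) if $I$ is unmarked and by $\epsilon>0$ otherwise. All the variables then vanish.

In a solution of (5), $\eta_l$ and $\xi_l$ are the positive and negative parts of $v_l$. Hence
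$$v_1=s+\beta_1,\qquad v_{l+1}=|v_l|+\beta_{l+1}-\beta_l.$$
Thus $v_{t+1}=f(s)$, where $f$ depends only on $\beta$, has Lipschitz constant 1, and takes no value more than $2^t$ times.

The pair $(x,y)$ is the basic solution of some $I$ for the vector $\tau q+p$. The whole solution is determined by $I$ and $s$, and
$$(1-\kappa_I)s=\epsilon\kappa_If(s)+c'x^I(p). \tag{6}$$
If $I$ is unmarked, (6) has at most one root, by (4). If $I$ is marked, it has at most $2^t$ roots. In the latter case a solution of defect 0 requires $B_I^{-1}(\tau q+p)>0$, which implies that $I$ admits $p$. So for all parameters, (5) has at most $2^{t+1}M_{\max}+2^{n+1}$ solutions of defect 0.

*Step 2.* Define $\beta^*$ by $\beta_1^*=-2^t$ and $\beta^*_{l+1}-\beta^*_l=-2^{t-l}$. For $\beta=\beta^*$ the zeros of $f$ are $1,3,\dots,2^{t+1}-1$, and $f(0)=1$. None of $v_1,\dots,v_t$ vanishes at these zeros or at $s=0$. Consequently, for $\beta$ near $\beta^*$ we have $|f(0)|<2$, and $f$ has $2^t$ zeros, all greater than $\frac12$, at which $v_1,\dots,v_t$ are nonzero.

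Take such a $\beta$, and take $p=p^*=-\frac12e_{n+1}$. A solution of (5) has $x_{n+1}+y_{n+1}=\tau-\frac12$, so $\tau\ge\frac12$. Since $c'x^I(p^*)=0$, we have $s=\kappa_I\tau$, and therefore
$$|1-\kappa_I|\,\tau=\epsilon|f(s)|\le\epsilon(|s|+2)\le\epsilon(|\kappa_I|+4)\tau.$$
By (4), $I$ is marked. Hence $s=\tau$ and $f(\tau)=0$.

The solutions are thus obtained by choosing a zero $\tau$ of $f$, placing $\tau$ times a member of $S$ in the first $n$ pairs, and giving the value $\tau-\frac12$ to one of $x_{n+1},y_{n+1}$. There are $2^{t+1}|S|$ of them, each of defect $k$.

Now change $(p,\beta)$ slightly. For each marked $I$, equation (6) has $2^t$ roots close to the old ones. The positive variables stay positive, and the basic variables indexed by $Z(I)$ become $(B_I^{-1}p)_i$. So every marked set admitting $p$ yields $2^t$ solutions of defect 0, close to the old solutions. For generic $p$ this gives at least $2^{t+1}M_{\min}$ solutions.

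*Step 3.* Choose positive vectors $u,w$ such that, with $\tilde A=A+uw'$,

- $\tilde A+\lambda qc'$ has positive entries for $0\le\lambda\le2$;
- $\tilde A$ and $\tilde A+qc'$ are nondegenerate.

The first condition holds when the entries of $u,w$ are large. The second holds for almost all $u,w$, because every principal submatrix of $A$ or $A+qc'$ has corank at most 1.

Define $\tilde\kappa_I$ from $\tilde A$ as $\kappa_I$ was defined from $A$. Since $\det(\tilde A+qc')_{II}=(1-\tilde\kappa_I)\det\tilde A_{II}$, no $\tilde\kappa_I$ equals 1. The choice of $u,w$ does not involve $\epsilon$, so we may assume that every $\tilde\kappa_I$ also satisfies the inequality in (4).

Add a pair $(x_0,y_0)$, replace $p$ by $p+x_0u$ in (5), and append the equation
$$y_0=x_0-w'x+p_0.$$
Let $\hat A$ be the resulting matrix. Setting $x_0=0$ gives (5). Setting $y_0=0$ gives (5) with $\tilde A$ and $p-p_0u$ in place of $A$ and $p$. The latter system has no marked sets, so by Step 1 it has a nondegenerate matrix and at most $2^{n+1}$ solutions. Hence $\hat A$ is nondegenerate and (b) holds.

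The parameters $(p,\beta)$ for which (5) has a solution of positive defect lie in finitely many hyperplanes. By a small change of $u$, and a choice of $\beta$ near $\beta^*$, we ensure that none of them contains the line $\{(p^*+x_0u,\beta):x_0\in\mathbb R\}$. All earlier conditions are preserved. Along this line (5) has only finitely many solutions of positive defect. Choose $p_0$ different from the values of $w'x-x_0$ at these solutions, and larger than $w'x$ at each solution of Step 2.

Let $\hat q$ correspond to $(p^*,\beta,p_0)$. Its solutions with $x_0=0$ are those of Step 2, and they have $y_0>0$. Its solutions with $x_0>0$ have defect 0. This proves $d(\hat A,\hat q)=k$ and (a). In (c) we may assume that $p$ is generic, since $N(\hat A,\cdot)$ is constant near $P$. The last paragraph of Step 2 then applies.

Finally, take $\beta=\beta^*$, $p=-\epsilon q$ and $p_0=-1$. Since $|f(s)-1|\le|s|$, a solution has $\tau q+p=\lambda qc'x$ for some $\lambda\in[0,2]$. It also has $x_0\ge1+w'x$, and so
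$$y\ge(\tilde A+\lambda qc')x+u>0.$$
Thus $x=0$, $s=0$ and $x_0=1$. These values give exactly one solution, and its defect is 0. This is Ingleton's condition. ∎

We next construct the problems to which Lemma 2 will be applied. They have $m$ blocks of variables, and each selected solution is degenerate in one block. The idea is that a perturbation which favours one block acts as a large disturbance on the solutions which are degenerate in the other blocks.

Let $m,k\ge2$, let $e=(1,\dots,1)'\in\mathbb R^k$, and fix $\omega\in\{\pm1\}^k$. For $1\le i,j\le m$ let $w_{ij}\in\mathbb R^k$ have even integer entries, with
$$w_{ij}'\omega=0\quad\text{for } i\ne j.$$
The unknowns are scalars $a_i,b_i,c_i$ and vectors $z_i\in\mathbb R^k$, for $1\le i\le m$. Superscripts $+$ and $-$ denote positive and negative parts, and absolute values are taken entrywise. Put
$$h=\sum_jc_j^+-1,\qquad D_i=z_i-(a_i^+-b_i^+)e,$$
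and consider the equations
$$\begin{aligned}
|a_i|&=1+\alpha_i, & |z_i|&=(a_i^++b_i^+)e+h\omega+\lambda_i,\\
|b_i|&=1+\beta_i, & |c_j|&=1+\sum_iw_{ij}'D_i+\gamma_j .
\end{aligned} \tag{7}$$

Let $x$ collect the positive parts of the unknowns and $y$ the negative parts. Then (7) is linear in $(x,y)$. Solving first for $a_i^-,b_i^-,z_i^-$ and then for $c_j^-$ turns it into an LCP $(q+p,A)$ of order $(k+3)m$. Here $p$ is an invertible linear function of the parameters $(\alpha,\beta,\gamma,\lambda)$.

For $p=0$, each index $j$ and each choice of signs $s=(s_i)_{i\ne j}$ gives a solution:
$$\begin{aligned}
(a_j,b_j,c_j,z_j)&=(-1,-1,1,0),\\
(a_i,b_i,c_i,z_i)&=(s_i,-s_i,-1,s_ie)\qquad(i\ne j).
\end{aligned}$$
Let $S$ be the set of these $m2^{m-1}$ solutions. Each has defect $k$.

**Lemma 3:** The matrix $A$ defined by (7) is nondegenerate, and $S$ is separable. The number of marked sets which belong to the solution $(j,s)$ and admit $p$ equals the number of vectors $z\in\mathbb R^k$ without zero entries satisfying
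$$|z|=(w_{jj}'z+\zeta)\,\omega+\lambda_j,\qquad\text{where}\quad\zeta=\gamma_j+\sum_{i\ne j}s_iw_{ij}'\lambda_i. \tag{8}$$

**Proof:**

Drop all constant terms in (7) and in $h$, and set one member of each complementary pair to zero, ignoring signs. Then $a_i=b_i=0$, and every entry of $z_i=D_i$ equals $\pm h$. So every $c_j^+$ is an even multiple of $h$, and $h=\sum c_j^+$ forces $h=0$. All variables then vanish. Hence $A$ is nondegenerate.

The members of $S$ have $x\ne0$ and satisfy the affine equations
$$h=0,\qquad D_i=0,\qquad a_i^++b_i^++c_i^+=1.$$
Consider any basic solution for $p=0$ which satisfies these equations. By (7), each of $a_i^+,b_i^+,c_i^+$ is 0 or 1. So exactly one of the three equals 1 for each $i$, and $c_j^+=1$ for exactly one $j$. Furthermore, (7) and $D_i=0$ give $z_i^+=a_i^+e$ and $z_i^-=b_i^+e$. This basic solution therefore belongs to $S$.

The marked sets $I$ of $(j,s)$ correspond to the $2^k$ sign patterns of $z_j$. In the basic solution of such a set for $q+p$ we have $a_j^+=b_j^+=0$ and $D_j=z_j$, while $D_i=s_i(h\omega+\lambda_i)$ for $i\ne j$. Since $w_{ij}'\omega=0$ for $i\neq j$,
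$$h=c_j^+-1=w_{jj}'z_j+\zeta.$$
Thus $z_j$ solves the linear system to which (8) reduces for the chosen sign pattern. That system is nonsingular, by the parity argument above. The basic variables belonging to $z_j$ are the entries of $B_I^{-1}p$ on $Z(I)$. They are all positive exactly when (8) has a solution with this strict sign pattern. ∎

Our first choice of weights keeps all but a fraction $O(1/m)$ of the selected solutions from surviving any one generic perturbation.

**Lemma 4:** Let $k=2$, $\omega=(1,-1)'$, $w_{jj}=0$, and $w_{ij}=4^{ij}e$ for $i\ne j$. Then $M_{\max}\le10\cdot2^m$.

**Proof:**

Fix $p$ and put $L_i=\lambda_{i1}+\lambda_{i2}$. Equation (8) has four solutions without zero entries if
$$-\lambda_{j1}<\gamma_j+\sum_{i\ne j}s_i4^{ij}L_i<\lambda_{j2}, \tag{9}$$
and has none otherwise. Let $\pi_j$ be the probability of (9) for uniformly random signs. Then $M(p)=2^{m+1}\sum_j\pi_j$, so we must show that $\sum_j\pi_j\le5$.

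The interval in (9) has length $L_j$, so only indices $j$ with $L_j>0$ matter. For such a $j$, consider the numbers $4^{ij}L_i$ with $i\ne j$ and $L_i\ge L_j$. Cover them by intervals $[X,2X)$, always taking for $X$ the smallest number not yet covered. Let $n_j\ge0$ be the number of intervals used.

Each left endpoint is at least $L_j$ and at least twice the preceding one. Hence the $2^{n_j}$ signed sums of the left endpoints differ pairwise by at least $2L_j$. Fixing all other signs in (9) shows that $\pi_j\le2^{-n_j}$.

We claim that for each integer $b\ge0$, at most $b^2+2$ indices have $L_j>0$ and $n_j\le b$. If there are more than two, let $j,J$ be two of them with the smallest values of $L$. Assign to each remaining one, $i$, the interval for $j$ containing $4^{ij}L_i$ and the interval for $J$ containing $4^{iJ}L_i$. There are at most $b^2$ such pairs of intervals.

If distinct indices $i,l$ received the same pair, then both $4^{(i-l)j}L_i/L_l$ and $4^{(i-l)J}L_i/L_l$ would lie in $(\frac12,2)$. Their quotient $4^{(i-l)(j-J)}$ would lie in $(\frac14,4)$, which is impossible. This proves the claim. Therefore
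$$\sum_j\pi_j\le\sum_{b\ge0}2^{-b-1}\,\#\{j:L_j>0,\ n_j\le b\}\le\sum_{b\ge0}2^{-b-1}(b^2+2)=5.\qquad∎$$

We can now prove the main result. As in [15], direct sums carry the example to all orders.

**Theorem 5:** For every $m\ge2$ there are a nondegenerate Q-matrix $A$ of order $9m+4$ and a vector $q$ with $d(A,q)=2$ such that
$$N(A,q)\ge\frac m{21}\,N^\circ(A). \tag{10}$$
For all integers $r\ge1$ and $n\ge2r$ there are an $n\times n$ nondegenerate Q-matrix $A$ and a vector $q$ with $d(A,q)=2r$ such that
$$N(A,q)\ge\Big(\frac n{210\,r}\Big)^rN^\circ(A). \tag{11}$$
All these matrices satisfy Ingleton's condition.

**Proof:**

The problem of Lemma 4 has order $5m$. Apply Lemma 2 to it with $t=4m+2$. The resulting matrix has order $9m+4$, and
$$N(\hat A,\hat q)\ge m\,2^{5m+2},\qquad N^\circ(\hat A)\le2^{4m+3}\cdot10\cdot2^m+2^{5m+2}=21\cdot2^{5m+2}.$$
This proves (10).

Under direct sums of nondegenerate Q-matrices, $N$ and $N^\circ$ multiply and $d$ adds. Nondegeneracy and Ingleton's condition are preserved. If $n\ge210r$, put $m=\lfloor(n/r-4)/9\rfloor$, so that
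$$\frac m{21}\ge\frac{n/r-13}{189}\ge\frac n{210\,r}.$$
Take $r$ copies of the example in (10), and fill up to order $n$ with an identity matrix and a positive vector. This gives (11). If $n<210r$, it suffices to take the identity matrix and a nonnegative $q$ with exactly $2r$ zero entries. ∎

For fixed $k\ge2$, Theorems 1 and 5 show that the largest ratio $N(A,q)/N^\circ(A)$ with $d(A,q)\le k$ has order $n^{\lfloor k/2\rfloor}$. They also give the following.

**Corollary 6:** Every $n\times n$ nondegenerate matrix satisfies $N^*(A)\le(5/4)^nN^\circ(A)$. For every $n$ there is an $n\times n$ nondegenerate Q-matrix with $N^*(A)\ge2^{\lfloor n/382\rfloor}N^\circ(A)$.

**Proof:**

The first statement follows from Theorem 1 with $k=n$. For the second, take the direct sum of an identity matrix and $\lfloor n/382\rfloor$ copies of the example in (10) with $m=42$. ∎

It remains to treat the left inequality of Theorem 1. A second choice of weights makes almost every selected solution split into $2^{k-1}$ solutions under each generic perturbation.

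We use the Littlewood–Offord theorem of Erdős [4]: if $b\geq 1$ real numbers have absolute value at least $L>0$, then at most $\binom b{\lfloor b/2\rfloor}\le2^b/\sqrt b$ of their $2^b$ signed sums lie in any open interval of length $2L$.

**Theorem 7:** For every $k\ge2$ and $\delta>0$ there are a nondegenerate Q-matrix $A$, of order depending on $k$ and $\delta$, and a vector $q$ with $d(A,q)=k$, such that
$$N(A,P)\ge(2^{k-1}-\delta)\,N(A,q)$$
for all nondegenerate $P$ sufficiently close to $q$.

**Proof:**

For $\lambda\in\mathbb R^k$ let $L(\lambda)$ be the difference between its largest and smallest entries. Let $m\ge k$. Choose integer vectors $w_1,\dots,w_m$ orthogonal to $e$, any $k-1$ of which are linearly independent. For any $k-1$ of them, $\max_j|w_j'\lambda|$ is a norm on $\mathbb R^k/\mathbb Re$. After multiplying the vectors by a large even integer, we therefore have, for every $\lambda$,
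$$|w_j'\lambda|\ge4L(\lambda)\quad\text{for all but at most $k-2$ indices } j. \tag{12}$$

In (7) take $\omega=e$, $w_{jj}=2e_1$, and $w_{ij}=w_j$ for $i\ne j$. Let $p$ be generic and put $L_j=L(\lambda_j)$. Since $M$ is constant near $p$, we may assume that every $L_j$ is positive. Writing $z^{(l)}$ for the entries of $z$, equation (8) becomes
$$|z^{(1)}|-2z^{(1)}=\zeta+\lambda_{j1},\qquad |z^{(l)}|=|z^{(1)}|+\lambda_{jl}-\lambda_{j1}\quad(2\le l\le k).$$
The first equation has exactly one root, and it satisfies $|z^{(1)}|\ge|\zeta+\lambda_{j1}|/3$. So there are $2^{k-1}$ solutions without zero entries whenever $|\zeta+\lambda_{j1}|>3L_j$.

Let $\pi_j$ be the probability that this last inequality fails for uniformly random signs. Let $n_j$ be the number of indices $i\ne j$ with $|w_j'\lambda_i|\ge4L_j$. By the theorem of Erdős, $\pi_j\le m^{-1/3}$ whenever $n_j>m^{2/3}$.

Suppose that $\ell$ indices have $n_j\le m^{2/3}$. They form at least $\ell(\ell-1)/2$ ordered pairs $(i,j)$ with $i\ne j$ and $L_i\ge L_j$. By (12), all but at most $(k-2)\ell$ of these pairs are counted in the corresponding $n_j$. Hence
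$$\ell(\ell-1)/2\le(k-2)\ell+m^{2/3}\ell,$$
and so $\ell\le2m^{2/3}+2k$. It follows that $\sum_j\pi_j\le3m^{2/3}+2k$, and by Lemma 3,
$$M_{\min}\ge2^{k-1}|S|\,\big(1-3m^{-1/3}-2k/m\big).$$
Choose $m$ large, and then $t$ large. Parts (a) and (c) of Lemma 2 complete the proof. ∎

Finally, we note that the hypothesis of Tamir's lemma cannot be relaxed by even one dimension. When $d(A,q)=2$, the left inequality of (2) can fail by a factor arbitrarily close to 2 for all nearby nondegenerate $P^1$. The right inequality can fail by a factor proportional to $n$ for all nondegenerate $P^2$ in the whole space.

The numerical constants above have not been optimized. We have not determined the exact exponential rate in Corollary 6, nor the least order at which $N^*(A)>N^\circ(A)$ occurs. By (10) with $m=22$, that order is at most 202.
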